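\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\JJ}{\mathbb J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\Ent}{\mathsf H}
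\newcommand{\dd}{\mathbf d}
\newcommand{\ut}{{\underline t}}
\newcommand{\VS}{V^{\rm St}}
\newcommand{\VF}{V^{\rm FB}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{The Consistency Window of the Penalty Method for\\ Stackelberg Mean Field Games with Quadratic Effort Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dayan{\i}kl{\i} and Lauri\`ere solve Stackelberg mean field games by running the agents' value process forward and adding $\nu$ times its mean square terminal mismatch to the principal's cost. We determine when this method is correct with time step $h$, $N$ particles, and feedback controls whose size and Lipschitz constant are at most $L$. We treat games with quadratic effort cost, additive noise, bounded smooth data, a compact set of policies, and interaction through the costs only. We assume no monotonicity, uniqueness or short horizon. Let $L,N\to\infty$ with $hL\le1$. Then the values and global minimizers converge to those of the Stackelberg problem, for every such game, if and only if $\sqrt L\ll\nu\ll\min(1/h,N)$. If $\nu\ll\min(\sqrt L,N)$, the penalty term vanishes but the value converges to the first-best value, at which the principal dictates the agents' actions. In particular, without a Lipschitz bound, the continuous-time penalized problem has the first-best value for every $\nu$. If $\nu\gg\sqrt L$ and $\nu h$, $\nu/N$ have finite limits, the method solves a Stackelberg problem with two explicit terms added to the principal's cost.
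\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 49N80, 91A65, 65C30, 60H10.}

\section{Introduction.}

A regulator chooses a tax, a subsidy or a capital requirement, but she does not choose how people respond to it. When the population is large and its members do not cooperate, the response is described by the equilibrium of a \emph{mean field game} (MFG). Finding the best policy is then a \emph{Stackelberg MFG}: a principal optimizes at the upper level, subject to an equilibrium at the lower level.

Dayan{\i}kl{\i} and Lauri\`ere \cite{DL} proposed to merge the two levels. They simulate the agents' backward equation forward in time and penalize, with a weight $\nu$, the failure of its terminal condition. A single optimizer then chooses both the policy and the agents' behavior. Only the penalty stops it from choosing the behavior that the principal would like, so $\nu$ must be large. However, the simulated mismatch is not zero even at an exact equilibrium, because time is discretized and the population is finite. The weight multiplies this error too.

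In this paper we find, for a class of games with quadratic effort cost, exactly which weights are large enough and small enough. We also identify what the method computes on either side of this range.

\subsection{Literature review.}

\subsubsection{Stackelberg MFGs and their numerical solution.}
Contracts between a principal and a mean field of agents are studied in \cite{EMP,Djete}. A single-level neural method for models with an invertible terminal payment appears in \cite{ACDL}, and the penalty of \cite{DL} removes that structural requirement. The analysis in \cite{DL} fixes the Lipschitz constant $L$ of the controls and shows that limit points of minimizers, as $\nu\to\infty$, are optimal. Separately, it bounds the particle and time discretization errors with constants that depend on $\nu$ and $L$. It does not determine how the four parameters must be related. For discrete-time games with finitely many states, see \cite{GHZ}, and also \cite{Zeng}, which proves convergence of an actor-critic method to a stationary point under contraction and gradient alignment assumptions.

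\subsubsection{The terminal mismatch as a certificate.}
The penalty is the loss of the deep BSDE method \cite{EHJ}. For coupled equations, this loss controls the error under weak coupling or monotonicity \cite{HL,RSZ,NHO}. Bender and Flierl \cite{BF} allow strong coupling when the drift is bounded and the driver is Lipschitz. Their constants are exponential in the size and the Lipschitz constant of the feedback. For quadratic control problems, Andersson, Andersson and Oosterlee \cite{AAO1,AAO2} observe numerically that the loss can be small far from the solution. N\"usken and Richter \cite{NR} interpret the mismatch as a log-likelihood ratio, and we use this interpretation throughout. In these works there is no principal who profits from a wrong solution.

\subsubsection{Ideas used in the proofs.}
We use F\"ollmer's drift and his entropy argument for time reversal \cite{Fo}, adapted shifts as in Bismut \cite{Bi}, and exponential tilts as in Csisz\'ar \cite{Cs}. Our route to the first best resembles the large and rarely applied punishments of Mirrlees \cite{Mi}. The constant $\cD$ below is the classical variance of the discrete hedging error \cite{BKL}; the point here is that no admissible feedback can improve on it. The bias $\cS$ is analogous to the double sampling bias of residual algorithms \cite{Baird}.

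\subsection{Contributions and paper structure.}

We work under Assumption~\ref{ass}: the effort cost is quadratic, the noise is additive, the data are bounded and smooth, the policy set is compact, and the agents interact through their costs only. The dimension and the horizon are arbitrary, and equilibria need not be unique. The scheme has step $h$, $N$ particles and feedback bound $L$, with $L,N\to\infty$ and $hL\le1$. The results concern values and approximate global minimizers.

First, we show that for $\nu\ll\min(\sqrt L,N)$ the equilibrium constraint disappears and the method returns the first-best value (Theorem~\ref{thm:fb}). Second, for $\sqrt L\ll\min(\nu,N)$ we identify the limit. The agents are then in equilibrium, but the principal pays in addition $\nu h\,\cD+(\nu/N)\cS$, where $\cD$ and $\cS$ are explicit and depend on her policy (Theorem~\ref{thm:limit}). Third, we prove that the method is consistent for all games in the class if and only if
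\[
\sqrt L\ \ll\ \nu\ \ll\ \min(1/h,\,N)
\]
(Theorem~\ref{thm:window}).

Section~\ref{sec:model} presents the model and Section~\ref{sec:main} the main results. Section~\ref{sec:num} gives examples, and a different penalty that needs no Lipschitz bound. Section~\ref{sec:concl} concludes. The auxiliary results are proved in Appendix~\ref{app}.

\section{Model.}\label{sec:model}

\subsection{Preliminaries and notation.}

Fix $T>0$ and $d\ge1$. Let $W$ be a $d$-dimensional Brownian motion, let $X_0\sim\mu_0$ be independent of it, and let $\WW$ be the law of $X_0+W$. Laws on $C([0,T];\RR^d)$ carry the weak topology, $\omega$ is the canonical path, and a subscript $x$ means that the initial position is $x$. A \emph{flow} is a weakly continuous map $\mu:[0,T]\to\mathcal P(\RR^d)$. We set
\[
\dd(\mu,\mu')=\sup\Big\{\int\psi\,d(\mu_t-\mu'_t):\ t\le T,\ |\psi|\le1,\ \mathrm{Lip}(\psi)\le1\Big\}.
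\]
The flow of marginals $\mu^P$ of a path law $P$ depends continuously on $P$. For matrices, $|\cdot|$ is the Frobenius norm. The constant $C$ may change from line to line and, unless stated otherwise, depends only on the data of the model.

We write $\Ent$ for relative entropy and $\chi^2(Q|P)=\EE^P(dQ/dP-1)^2\ge\Ent(Q|P)$. For bounded $\xi$,
\begin{equation}\label{eq:DV}
\EE^Q\xi\le\Ent(Q|P)+\log\EE^Pe^{\xi}.
\end{equation}
Let $\cA_K$ be the set of path laws with initial marginal $\mu_0$ and $\Ent(P|\WW)\le K$. It is convex and compact. By \cite{Fo}, $\cA=\bigcup_K\cA_K$ consists of the laws of the processes $X_0+\int_0^\cdot\beta_tdt+W$ with $\frac12\EE\int_0^T|\beta_t|^2dt<\infty$, on arbitrary filtered spaces, and the entropy is the least such energy. Hence, if $P\in\cA$ has a drift bounded by $K$, each of $\Ent(Q|P)$ and $\Ent(Q|\WW)$ is at most $K^2T$ plus twice the other.

A time step is a number $h\in\{0\}\cup\{T/n:n\ge1\}$. We put $\ut=h\lfloor t/h\rfloor$ if $h>0$, and $\ut=t$ if $h=0$. Thus $h=0$ means continuous time.

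\subsection{General setting.}

The principal chooses a policy $\lambda\in\Lambda$. The agents see a flow $\mu$ through $m_t=\int\phi\,d\mu_t$, where $\phi$ takes values in a separable Hilbert space. The representative agent chooses a square-integrable adapted control $\alpha$ to minimize
\[
\EE\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+F(t,X_t,m_t;\lambda)\Big)dt+g(X_T,m_T;\lambda)\Big],
\qquad dX_t=\big(b(t,X_t;\lambda)+\alpha_t\big)dt+dW_t .
\]
The principal pays
\[
J^0(\lambda,\mu)=\int_0^Tf_0(t,\mu_t;\lambda)\,dt+g_0(\mu_T;\lambda).
\]
The following assumption is in force throughout. The variable $m$ ranges over a ball containing the values of $\phi$.

\begin{assumption}\label{ass}
We assume:
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $\Lambda$ is a compact metric space and $\mu_0$ has compact support. The map $\phi$ is bounded and has two bounded continuous derivatives.
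\item $b,F,g$ are bounded and jointly continuous. They have bounded $x$-derivatives up to order three and are uniformly Lipschitz in $t$.
\item $F,g$ are differentiable in $m$. The gradients $\nabla_mF,\nabla_mg$ are bounded, jointly continuous and uniformly Lipschitz in $m$.
\item $f_0,g_0$ are bounded and jointly continuous.
\end{enumerate}
\end{assumption}

For example, $\Lambda$ may be a compact family of smooth functions $\lambda(t,x)$ that are inserted in the coefficients, as in \cite{DL}. We usually omit $\lambda$ from the coefficients.

\begin{definition}
Let $\cN$ be the set of pairs $(\lambda,P)$ such that $P$ is the law of the optimally controlled state given $\lambda$ and $\mu^P$. The Stackelberg and first-best values are
\[
\VS=\inf_{(\lambda,P)\in\cN}J^0(\lambda,\mu^P),\qquad
\VF=\inf_{(\lambda,P)\in\Lambda\times\cA}J^0(\lambda,\mu^P).
\]
A Stackelberg solution is a minimizer of the first problem.
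\end{definition}

If each policy has a unique equilibrium, $\VS$ is the value considered in \cite{DL}. Otherwise the principal selects the equilibrium she prefers. In $\VF$ she dictates the agents' control. In fact
\begin{equation}\label{eq:lowerFB}
J^0(\lambda,\mu^Q)\ge\VF\quad\text{for every path law }Q.
\end{equation}
To see this, let $\omega\sim Q$ be independent of $(X_0,W)$, let $\omega^n$ be its projection on the ball of radius $n$, and solve $dX^n=n(\omega^n-X^n)dt+dW$ with $X^n_0=X_0$. The law of $X^n$ is in $\cA$, and $X^n_t\to\omega_t$ in probability for each $t>0$.

\subsection{Analysis of the mean field game.}

Fix a policy $\lambda$, a flow $\mu$ and a step $h$. Define
\[
B_t(\omega)=\omega_t-\omega_0-\int_0^tb(\underline s,\omega_{\underline s})ds,\qquad
\Psi(\omega)=\int_0^TF(\ut,\omega_\ut,m_\ut)dt+g(\omega_T,m_T).
\]
Let $P^b$ be the law of the uncontrolled state, under which $B$ is a Brownian motion. Later we add to $\Psi$ a fictitious fine
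\[
U(\omega)=\sum_{j=1}^JU_j(\omega_{\underline{s_j}}),\qquad |\nabla U_j|\le K/\ell,\quad |D^2U_j|\le K/\ell^2,
\]
where $s_j\in(0,T)$, $\ell\in(0,1]$, and the $U_j$ are smooth and bounded. Set
\[
y^U(x)=-\log\EE^b_xe^{-\Psi-U},\qquad dP^U=e^{y^U(\omega_0)-\Psi-U}dP^b .
\]
The next lemma is the classical logarithmic transform, written so as to cover $h>0$.

\begin{lemma}\label{lem:gibbs}
Let $\xi_t(\omega)=\omega_t+(\ut+h-t)\,b(\ut,\omega_\ut)$. There is a function $u^U$ with $|\nabla u^U|\le C/\ell$ and $|D^2u^U|\le C/\ell^2$ such that $\zeta_t=\nabla u^U(t,\xi_t)$ satisfies
\begin{equation}\label{eq:gibbs}
\Psi+U=y^U(\omega_0)+\int_0^T\zeta_t\cdot dB_t+\frac12\int_0^T|\zeta_t|^2dt,\qquad P^b\text{-a.s.}
\end{equation}
Here $C$ depends only on the data, $J$ and $K$.
\end{lemma}

\begin{proof}
The terms of $\Psi+U$ that involve the path after time $t$ depend only on $\xi_t$ and $(B_s-B_t)_{s\ge t}$. Write their sum as $\Xi_t(\xi_t)$ and put $u^U(t,\xi)=-\log\EE^be^{-\Xi_t(\xi)}$. The noise is additive, so the first three derivatives of the future state with respect to $\xi$ have deterministic bounds. Thus $|\nabla\Xi_t|\le C/\ell$ and $|D^2\Xi_t|\le C/\ell^2$. Under the weight $e^{-\Xi_t}$, $\nabla u^U$ is the mean of $\nabla\Xi_t$, and $D^2u^U$ is the mean of $D^2\Xi_t$ minus the covariance of $\nabla\Xi_t$. This gives the bounds, and also
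\begin{equation}\label{eq:clark}
\zeta_t=\EE^U[p_t\mid\cF_t],\qquad p_t:=\nabla\Xi_t(\xi_t).
\end{equation}
Now $p_t$ is the Malliavin derivative of $\Psi+U$ with respect to $B$. By the Clark--Ocone formula, $dP^U/dP^b$ is therefore the stochastic exponential of $-\int\zeta\cdot dB$, which is \eqref{eq:gibbs}.
\end{proof}

When $U=0$ we take $\ell=1$ and write $y^*,P^*,u,\zeta^*$. By \eqref{eq:gibbs}, a control $\alpha$ costs $\EE y^*(X_0)+\frac12\EE\int|\alpha_t+\zeta^*_t(X)|^2dt$. So $P^*$ is the law of the unique best response. All these laws lie in one set $\cA_K$, since $\zeta^*$ is bounded.

We record three consequences of the explicit formulas.
\begin{itemize}[leftmargin=*]
\item If $(h_n,\lambda_n,\mu^n)\to(0,\lambda,\mu)$, then $P^{*,n}_x\to P^*_x$ and $u_n\to u$ pointwise, by convergence of the Euler scheme and dominated convergence. By the Hessian bound, $\nabla u_n(t,\cdot)\to\nabla u(t,\cdot)$ locally uniformly.
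\item For $h=0$, $u$ has three bounded $x$-derivatives. By the Feynman--Kac formula it solves
\begin{equation}\label{eq:HJB}
\partial_tu+\tfrac12\Delta u+b\cdot\nabla u-\tfrac12|\nabla u|^2+F(t,x,m_t)=0,\qquad u(T,\cdot)=g(\cdot,m_T).
\end{equation}
Hence $\nabla u$ is Lipschitz in $t$, and $D^2u$ is continuous.
\item For $h=0$, the map $(\lambda,P)\mapsto P^*$, with $\mu=\mu^P$, is continuous. By Schauder's theorem on $\cA_K$, each policy has an equilibrium. Moreover $\cN$ is compact, so Stackelberg solutions exist.
\end{itemize}

\subsection{The single-level problem.}

For $L\ge1$, let $\VV_L$ be the set of triples $\beta=(\lambda,z,y_0)$, where $\lambda\in\Lambda$, $y_0$ is bounded and continuous, and $z:[0,T]\times\RR^d\to\RR^d$ is Borel, bounded by $L$, and $L$-Lipschitz in $x$. (The class in \cite{DL} asks for continuity in $t$ and allows linear growth in $x$.) The state solves
\begin{equation}\label{eq:state}
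dX_t=\big(b(\ut,X_\ut)-Z_t\big)dt+dW_t,\qquad Z_t=z(\ut,X_\ut),
\end{equation}
which is the Euler scheme when $h>0$. We call its law $P$. The terminal mismatch against a flow $\mu$ is
\[
R=y_0(X_0)-\int_0^T\Big(\tfrac12|Z_t|^2+F(\ut,X_\ut,m_\ut)\Big)dt+\int_0^TZ_t\cdot dW_t-g(X_T,m_T).
\]
Let $X^1=X,X^2,\dots,X^N$ be independent copies of the state, with empirical flow $\mu^N$. Let $R^N$ be the mismatch of $X^1$ against $\mu^N$. For $N=\infty$ we set $\mu^N=\mu^P$. The problem implemented in \cite[Section~4.1]{DL} is
\begin{equation}\label{eq:scheme}
V(\nu,L,h,N)=\inf_{\beta\in\VV_L}\JJ(\beta),\qquad
\JJ(\beta)=\EE J^0(\lambda,\mu^N)+\nu\,\delta^N,\qquad\delta^N=\EE|R^N|^2 .
\end{equation}

For a deterministic flow $\mu$, which is $\mu^P$ unless we say otherwise, put $\delta(x)=\EE_xR^2$, $\delta=\EE R^2$ and $\gamma_t=Z_t-\zeta^*_t(X)$. Since $dB=dW-Z\,dt$ along $X$, \eqref{eq:gibbs} gives
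\begin{align}
R&=y_0(X_0)+\int_0^TZ\cdot dB+\frac12\int_0^T|Z|^2dt-\Psi(X)\label{eq:R1}\\
&=(y_0-y^*)(X_0)+\int_0^T\gamma\cdot dW-\frac12\int_0^T|\gamma|^2dt.\label{eq:R2}
\end{align}
The \emph{exploitability}, which is what an agent starting at $x$ can gain by deviating, is
\[
\cE(x)=\frac12\EE_x\int_0^T|\gamma_t|^2dt=\Ent(P_x|P^*_x).
\]

\section{Main theoretical results.}\label{sec:main}

\subsection{Limits of the penalized problem.}

In the three theorems, $\nu_n>0$ and the other parameters satisfy
\begin{equation}\label{eq:standing}
L_n\to\infty,\qquad N_n\to\infty,\qquad h_nL_n\le1 .
\end{equation}
The last condition is the usual stability restriction for an explicit scheme. The values $h_n=0$ and $N_n=\infty$ are allowed. We write $V_n$ and $\JJ_n$ for the value and the objective in \eqref{eq:scheme}.

\begin{theorem}[Main result 1: Collapse to the first best]\label{thm:fb}
Suppose Assumption~\ref{ass} and \eqref{eq:standing} hold. If $\nu_n/\sqrt{L_n}\to0$ and $\nu_n/N_n\to0$, then $V_n\to\VF$. Moreover, the penalty term $\nu_n\delta^{N_n}$ tends to zero along any controls with $\JJ_n(\beta_n)-V_n\to0$.
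\end{theorem}

\begin{remark}\label{rem:H2}
Take $h=0$, $N=\infty$ and any fixed $\nu$. By the theorem and \eqref{eq:lowerFB}, the infimum of the penalized cost over all square-integrable adapted $Z$ equals $\VF$. This is the single-level problem as formulated in \cite[Section~2.4]{DL}. In our class it does not depend on $\nu$, or on the agents' costs. The same holds for any smaller nonnegative penalty, such as the one with linear growth in \cite[Section~3]{DL}. The convergence theorem of \cite{DL} is not contradicted, because it keeps $L$ fixed.
\end{remark}

Two functionals describe large weights. For a policy $\lambda$ and a path law $P$, compute $m$ from $\mu^P$ and put
\[
\kappa_h(\omega,\omega')=\int_0^T\big\langle\nabla_mF(\ut,\omega_\ut,m_\ut),\phi(\omega'_\ut)-m_\ut\big\rangle dt
+\big\langle\nabla_mg(\omega_T,m_T),\phi(\omega'_T)-m_T\big\rangle .
\]
Let $\cS_h(\lambda,P)=\int\kappa_h^2\,d(P\otimes P)$. For $(\lambda,P)\in\cN$, with $u$ given by \eqref{eq:HJB}, define
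\[
\cD(\lambda,P)=\frac12\EE^P\int_0^T|D^2u(t,\omega_t)|^2dt,\qquad\cS(\lambda,P)=\cS_0(\lambda,P).
\]
Thus $\cD$ measures the curvature of the agents' value function, and $\cS$ measures the effect of one agent on the cost of another.

\begin{theorem}[Main result 2: The limit for large weights]\label{thm:limit}
Suppose Assumption~\ref{ass} and \eqref{eq:standing} hold. Let $\varepsilon_n=1/\nu_n+h_n+1/N_n$, and suppose that
\[
\sqrt{L_n}\,\varepsilon_n\to0,\qquad\varepsilon_n^{-1}\big(1/\nu_n,\ h_n,\ 1/N_n\big)\to(a_0,a_1,a_2).
\]
Then
\begin{equation}\label{eq:limit}
\frac{V_n}{\nu_n\varepsilon_n}\longrightarrow\min_{(\lambda,P)\in\cN}\Big\{a_0J^0(\lambda,\mu^P)+a_1\cD(\lambda,P)+a_2\cS(\lambda,P)\Big\}.
\end{equation}
If $\JJ_n(\beta_n)-V_n=o(\nu_n\varepsilon_n)$, then the sequence $(\lambda_n,P_n)$ is relatively compact, and each of its limit points belongs to $\cN$ and attains this minimum.
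\end{theorem}

In particular, if $\nu_n/\sqrt{L_n}\to\infty$, $\nu_nh_n\to a<\infty$ and $\nu_n/N_n\to c<\infty$, then
\[
V_n\longrightarrow\min_{\cN}\big(J^0+a\cD+c\cS\big).
\]
When $a_0=0$, the principal's cost is absent from the limit problem.

\begin{definition}
The scheme is \emph{consistent} for a model if $V_n\to\VS$ and, whenever $\JJ_n(\beta_n)-V_n\to0$, the distance from $(\lambda_n,P_n)$ to the set of Stackelberg solutions tends to zero.
\end{definition}

\begin{theorem}[Main result 3: The consistency window]\label{thm:window}
Fix $d$, $T$ and parameters satisfying \eqref{eq:standing}. The scheme is consistent for every model satisfying Assumption~\ref{ass} if and only if
\begin{equation}\label{eq:window}
\frac{\sqrt{L_n}}{\nu_n}+\nu_nh_n+\frac{\nu_n}{N_n}\longrightarrow0 .
\end{equation}
\end{theorem}

\subsection{Auxiliary results and proofs of the theorems.}

The theorems follow from four propositions, which are proved in Appendix~\ref{app}.

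\paragraph{Analysis of the penalty.}
A loss much smaller than $L^{-1/2}$ forces an approximate best response. A loss of order $L^{-1/2}$ places no restriction on the flow.

\begin{proposition}\label{prop:cert}
If $hL\le1$, then for every $\beta\in\VV_L$, every flow $\mu$ and every $x$,
\[
\min\{\cE(x),1\}\le C\sqrt L\;\delta(x).
\]
\end{proposition}

\begin{proposition}\label{prop:cheat}
Let $\lambda\in\Lambda$, $\bar P\in\cA$ and $\eta>0$. There is a constant $K$, independent of $f_0$ and $g_0$, with the following property. For all $L\ge K$ and $h\le1/L$, some $(\lambda,z,y_0)\in\VV_L$ satisfies
\[
P\in\cA_K,\qquad\dd(\mu^P,\mu^{\bar P})\le\eta,\qquad\delta\le K/\sqrt L,
\]
where $\delta$ is computed against the flow $\mu^P$ that the control generates.
\end{proposition}

\paragraph{Finite population approximation.}
The sampling error has an expansion that is uniform over all controls.

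\begin{proposition}\label{prop:N}
For all $L,h,N$ and $\beta\in\VV_L$,
\begin{equation}\label{eq:N}
\Big|\sqrt{\delta^N}-\sqrt{\delta+\cS_h(\lambda,P)/N}\Big|\le C/N .
\end{equation}
If $(\lambda_n,P_n)\to(\lambda,P)$, $h_n\to0$ and $N_n\to\infty$, then $\cS_{h_n}(\lambda_n,P_n)\to\cS_0(\lambda,P)$ and $\EE J^0(\lambda_n,\mu^{N_n})\to J^0(\lambda,\mu^P)$.
\end{proposition}

\paragraph{Discrete time approximation.}
The exact feedback has a loss of order $h$. No stable feedback does better to first order, even if it varies on the scale of one Brownian increment.

\begin{proposition}\label{prop:h}
Let $(\lambda,P)\in\cN$.
\begin{enumerate}[label=(\alph*)]
\item The control $(\lambda,\nabla u,u(0,\cdot))$ satisfies $\delta=h\,\cD(\lambda,P)+o(h)$ and $\EE R^4\le Ch^2$, and its law converges to $P$ as $h\to0$.
\item Let $0<h_n\to0$, $h_nL_n\le1$ and $\beta_n\in\VV_{L_n}$. If $(\lambda_n,P_n)\to(\lambda,P)$, then $\liminf\delta_n/h_n\ge\cD(\lambda,P)$.
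\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fb}]
By \eqref{eq:lowerFB}, the first term of $\JJ_n$ is at least $\VF$. Conversely, fix $\lambda,\bar P,\eta$ and use the controls of Proposition~\ref{prop:cheat}. By \eqref{eq:N}, their penalty term is at most $C\nu_n(K/\sqrt{L_n}+1/N_n)$, which tends to zero. Their laws lie in the compact set $\cA_K$. Proposition~\ref{prop:N}, applied along subsequences, gives
\[
\limsup_nV_n\le\sup\big\{J^0(\lambda,\mu):\dd(\mu,\mu^{\bar P})\le\eta\big\}.
\]
Let $\eta\to0$ and minimize over $(\lambda,\bar P)$. The last assertion follows from $0\le\nu_n\delta^{N_n}\le\JJ_n(\beta_n)-\VF$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\Phi$ be the functional minimized in \eqref{eq:limit}. We have
\begin{equation}\label{eq:norm}
\frac{\JJ_n}{\nu_n\varepsilon_n}=\frac{1}{\nu_n\varepsilon_n}\EE J^0(\lambda,\mu^{N_n})+\frac{\delta^{N_n}}{\varepsilon_n}.
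\end{equation}
By \eqref{eq:N}, if one of $\delta$ and $\delta^{N_n}$ is $O(\varepsilon_n)$, then so is the other, and
\begin{equation}\label{eq:split}
\delta^{N_n}=\delta+\cS_{h_n}/N_n+O(\varepsilon_n^{3/2}).
\end{equation}

\step{Step 1: Upper bound.} Let $(\lambda,P)\in\cN$. The control in Proposition~\ref{prop:h}(a) belongs to $\VV_{L_n}$ for large $n$. For this control, \eqref{eq:norm} converges to $\Phi(\lambda,P)$, by \eqref{eq:split} and Proposition~\ref{prop:N}. Hence $\limsup V_n/(\nu_n\varepsilon_n)\le\inf_\cN\Phi$.

\step{Step 2: Limit points are equilibria.} Let $\beta_n$ be as in the statement. Step~1 and the boundedness of $J^0$ give $\delta_n=O(\varepsilon_n)$. Let $P^{*,n}$ be the best response for $(h_n,\lambda_n,\mu^{P_n})$. By Pinsker's inequality and Proposition~\ref{prop:cert},
\[
\|P_n-P^{*,n}\|_{\rm TV}^2\le\int\min\{\cE_n(x),1\}\,\mu_0(dx)\le C\sqrt{L_n}\,\varepsilon_n\to0 .
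\]
The laws $P^{*,n}$ lie in a compact set, so $(\lambda_n,P_n)$ is relatively compact. Take a subsequence with limit $(\lambda,P)$. Along it, $P^{*,n}$ converges to the best response for $(0,\lambda,\mu^P)$. Thus $(\lambda,P)\in\cN$.

\step{Step 3: Lower bound.} Along this subsequence, $\liminf\delta_n/\varepsilon_n\ge a_1\cD(\lambda,P)$. This is trivial if $a_1=0$ and follows from Proposition~\ref{prop:h}(b) otherwise. By \eqref{eq:split} and Proposition~\ref{prop:N}, the lower limit of \eqref{eq:norm} is at least $\Phi(\lambda,P)$. Together with Step~1, this proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Under \eqref{eq:window}, $\nu_n\varepsilon_n\to1$, and Theorem~\ref{thm:limit} applies with $(a_0,a_1,a_2)=(1,0,0)$.

For the converse, take a single policy and
\[
\mu_0=\delta_0,\quad b=F=f_0=0,\quad\phi(x)=\sin x_1,\quad g(x,m)=\sin x_1+m,\quad g_0(\mu_T)=M\!\int\!\phi\,d\mu_T,
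\]
with $M>0$. The best response $P^*$ does not depend on the flow, so it is the only equilibrium. It is equivalent to $\WW$. Hence $\cS>0$, $\cD>0$ and $m^*:=\EE^*\phi(\omega_T)>-1$.

Suppose the scheme is consistent for every $M$. Along approximate minimizers $P_n\to P^*$, so the first term of $\JJ_n$ tends to $\VS$, and therefore $\nu_n\delta^{N_n}\to0$. Since $\cS>0$, \eqref{eq:N} gives $\nu_n/N_n\to0$, and then $\nu_n\delta_n\to0$. Since $\cD>0$, Proposition~\ref{prop:h}(b) gives $\nu_nh_n\to0$.

Finally, suppose $\nu_n\le A\sqrt{L_n}$ along a subsequence. Choose $\bar P\in\cA$ and $\eta>0$ with $\EE^{\bar P}\phi(\omega_T)\le m^*-2\eta$. By Proposition~\ref{prop:cheat} and \eqref{eq:N}, $\liminf V_n\le\VS-M\eta+2AK$, where $K$ does not depend on $M$. For large $M$ this contradicts consistency.
\end{proof}

\section{Consequences for the numerical approach.}\label{sec:num}

For fixed parameters, $\JJ$ is continuous on $\VV_L$ under locally uniform convergence. The theorems therefore apply to any family of networks that is dense in $\VV_L$. Theorem~\ref{thm:fb} also shows that a penalty term close to zero does not by itself certify an equilibrium.

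\subsection{Two examples.}

Let $d=1$, $\mu_0=\delta_0$, $b=F=0$, $\phi=\sin$ and $\Lambda=[0,1]$, and assume \eqref{eq:standing}.

First take $g=\lambda m$ and $J^0=(1-\lambda)^2+\int\sin d\mu_T$. An agent cannot influence her terminal cost, so the equilibrium state is $W$. The optimal policy is $\lambda=1$ and $\VS=0$. For $\nu\ll\min(\sqrt L,N)$, the computed value tends to $\VF=-1$. Next, $\cD=0$ and $\cS=s\lambda^2$ with $s=(1-e^{-2T})/2$. So if $\nu\gg\sqrt L$, $\nu h\to0$ and $\nu/N\to c$, the computed policy tends to $1/(1+cs)$.

Now take $g=\lambda\sin x$ and $N=\infty$. Then $\cD$ vanishes only at $\lambda=0$. If $\nu h\to\infty$, the computed policy tends to $0$, whatever the principal's cost is.

\subsection{A penalty that needs no Lipschitz bound.}

The lower end of the window comes from the choice of penalty. The following alternative is based on a standard variational formula for relative entropy \cite{NWJ}.

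\begin{proposition}
Suppose Assumption~\ref{ass} holds. In \eqref{eq:scheme}, replace $|R^N|^2$ by $e^{R^N}-1-R^N$ and minimize over $\bigcup_L\VV_L$. If $1/\nu_n+\nu_nh_n+\nu_n/N_n\to0$, this scheme is consistent.
\end{proposition}

\begin{proof}
Let $r=(y_0-y^*)(X_0)$ and $\bar\cE=\int\cE\,d\mu_0$. By \eqref{eq:R2}, $\EE e^R=\EE e^r$ and $\EE R=\EE r-\bar\cE$. By \eqref{eq:taylor} below, $|\EE[R^N-R\mid X^1]|\le C/N$. Jensen's inequality gives $\EE e^{R^N}\ge\EE e^{r-C/N}\ge1+\EE r-C/N$, and so
\[
\EE\big[e^{R^N}-1-R^N\big]\ge\bar\cE-2C/N .
\]
For the control in Proposition~\ref{prop:h}(a), $\EE|R^N|^4\le C(h+1/N)^2$ and $\EE e^{2|R^N|}\le C$. Since $e^x-1-x\le x^2e^{|x|}$, its penalty term tends to zero. Thus $\limsup V_n\le\VS$, and approximate minimizers satisfy $\bar\cE\le C/\nu_n+2C/N_n\to0$. As in Step~2 of the proof of Theorem~\ref{thm:limit}, they are relatively compact and their limit points are equilibria. The penalty is nonnegative, so these equilibria are optimal and $V_n\to\VS$.
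\end{proof}

This proposition concerns the exact expectation. Estimating $\EE e^{R^N}$ by simulation may be expensive.

\section{Conclusion.}\label{sec:concl}

Under Assumption~\ref{ass} and \eqref{eq:standing}, the penalty method of \cite{DL} is consistent for every game exactly when $\sqrt L\ll\nu\ll\min(1/h,N)$. For $\nu\ll\min(\sqrt L,N)$ it computes the first best. At the upper end of the window it favors policies whose equilibria are easy to simulate.

Several questions remain open. We have not identified the limit when $\nu$ is of order $\sqrt L$, or when $N=O(\min(\nu,\sqrt L))$, although Theorem~\ref{thm:window} shows that consistency fails for some model in both cases. The window is established only for $hL\le1$. We do not treat non-quadratic effort, interaction through the drift, unbounded data or path-dependent payments, so the numerical examples of \cite{DL} lie outside our assumptions. Finally, we do not study whether gradient descent finds the global minimizers.

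\appendix
\section{Auxiliary Proofs}\label{app}

\subsection{Penalization analysis: a small loss forces a best response}

We perturb the path in the direction of the control error $\gamma$, by an amount of order $L^{-1/2}$. A perturbation of this size can be undone in time $1/L$ by a change of measure with bounded entropy. We undo it as soon as a large mismatch becomes likely.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Fix $X_0=x$ and use the filtration of $W$. Write $\delta=\delta(x)$, $\bar R=\EE R$, and $\|\cdot\|_2$ for the norm of $L^2([0,T])$.

\step{Step 1: Perturbed paths.} Let $k$ be progressively measurable with $\|k\|_2$ bounded. With $B=B(X)$, let $X^k$ solve $dX^k_t=b(\ut,X^k_\ut)dt+dB_t+k_tdt$, $X^k_0=x$. Put
\[
D^k_t=z(\ut,X^k_\ut)-Z_t,\qquad W^k=W+\int_0^\cdot(D^k+k)\,dt .
\]
Then $X^k$ solves \eqref{eq:state} with $W^k$ in place of $W$. Let $R^k$ be its mismatch, and let $\QQ^k$ be the Girsanov measure under which $W^k$ is a Brownian motion. Under $\QQ^k$, $R^k$ has the law of $R$. By \eqref{eq:R1},
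\begin{equation}\label{eq:shift}
R^k-R=S^k_T+\int_0^TZ\cdot k\,dt-\big(\Psi(X^k)-\Psi(X)\big),
\end{equation}
where
\[
S^k_t=\int_0^tD^k\cdot dW+\int_0^t\Big(\tfrac12|D^k|^2+D^k\cdot k\Big)ds .
\]

Let $\sigma=\inf\{t:\int_0^t|\gamma|^2ds\ge1\}\wedge T$ and $\Gamma=\int_0^\sigma|\gamma|^2ds\le1$. For $\theta\in(0,1]$, choose $k$ so that
\[
k_t+D^*_t=\theta\gamma_t\mathbf 1_{t\le\sigma},\qquad D^*_t:=\zeta^*_t(X^k)-\zeta^*_t(X).
\]
This is a differential equation for $X^k-X$. Its coefficients are $C$-Lipschitz in the past of the path by Lemma~\ref{lem:gibbs}, so it has a unique adapted solution. From now on the superscripts $\pm$ refer to $\pm k$, and $\eta^\pm=X^\pm-X$. Gr\"onwall's lemma and Taylor's formula give
\begin{equation}\label{eq:small}
\|k\|_2^2+\|D^*\|_2^2+\|\eta^\pm\|_\infty^2+\|\eta^++\eta^-\|_\infty+|\Psi(X^+)+\Psi(X^-)-2\Psi(X)|\le C_0\theta^2\Gamma .
\end{equation}
We require $C_0\theta^2\le1/L$. The constants below do not depend on $\theta$.

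Define $S^*$ as $S^k$, with $D^*$ in place of $D^k$. Applying \eqref{eq:gibbs} with $U=0$ to $X^+$ and to $X$ gives
\[
\Psi(X^+)-\Psi(X)=S^*_T+\int_0^T\big(\zeta^*(X)\cdot k-D^*\cdot\gamma\big)dt .
\]
With \eqref{eq:shift} and the choice of $k$, this yields
\begin{equation}\label{eq:first}
R^+-R=S^+_T-S^*_T+\theta\Gamma .
\end{equation}

\step{Step 2: Undoing the perturbation.} Consider the continuous processes
\[
M^\pm_t=\EE^{\QQ^\pm}[R^\pm|\cF_t],\qquad v^\pm_t=\EE^{\QQ^\pm}[(R^\pm)^2|\cF_t],
\]
and define $M,v$ in the same way from $\PP$ and $R$. Let $c_0\le1/8$ be a constant fixed below. We may assume $\delta<c_0$, since otherwise the claim is trivial. Let
\[
\tau=\inf\{t:\max(v_t,v^+_t,v^-_t)\ge c_0\}\wedge T .
\]
At time $\tau$, the processes $v,v^\pm$ are at most $c_0$, and $|M|,|M^\pm|\le1$. We claim that
\begin{equation}\label{eq:claim}
S^+_\tau+S^-_\tau\le C\quad\text{a.s.}
\end{equation}

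Let $\tilde\eta^\pm_t=\eta^\pm_t$ for $t\le\tau$, and $\tilde\eta^\pm_t=(1-L(t-\tau))_+\,\eta^\pm_\tau$ for $t>\tau$. The path $X+\tilde\eta^\pm$ is the perturbation associated with
\[
\tilde k^\pm_t=\tfrac{d}{dt}\tilde\eta^\pm_t-b(\ut,X_\ut+\tilde\eta^\pm_\ut)+b(\ut,X_\ut).
\]
We mark the corresponding objects with a tilde. Up to $\tau$ they agree with the previous ones. After $\tau$, \eqref{eq:small} gives
\[
|\tilde k^\pm|+|\tilde D^\pm|\le C\sqrt L,\qquad|\tilde k^++\tilde k^-|\le C .
\]
All these processes vanish after $\tau+2/L$, because $z$ is a feedback and $h\le1/L$. Since $|Z|\le L$ and $\Psi$ is bounded, adding the two identities \eqref{eq:shift} gives
\begin{equation}\label{eq:second}
\big|\tilde R^++\tilde R^--2R-\tilde S^+_T-\tilde S^-_T\big|\le C .
\end{equation}

Moreover, $\int_\tau^T(|\tilde k^\pm|^2+|\tilde D^\pm|^2)dt\le C$. So, conditionally on $\cF_\tau$, the increments $\tilde S^\pm_T-S^\pm_\tau$ are bounded in $L^2(\PP)$, and the conditional density of $\PP$ with respect to $\tilde\QQ^\pm$ is bounded in $L^2(\tilde\QQ^\pm)$. These bounds do not depend on $c_0$.

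The variables $R^\pm$ and $\tilde R^\pm$ are the same functional of $W^\pm$ and $\tilde W^\pm$, which agree up to $\tau$. The strong Markov property of Brownian motion therefore gives $\EE^{\tilde\QQ^\pm}[(\tilde R^\pm)^2|\cF_\tau]=v^\pm_\tau\le c_0$. By the Chebyshev and Cauchy--Schwarz inequalities,
\[
\PP(|\tilde R^\pm|>1\mid\cF_\tau)\le C\sqrt{c_0}.
\]
Fix $c_0$ so that this is at most $1/8$. For a large constant $C'$, each of the five events
\[
\{|R|>1\},\qquad\{|\tilde R^\pm|>1\},\qquad\{|\tilde S^\pm_T-S^\pm_\tau|>C'\}
\]
has conditional probability at most $1/8$. Outside their union, \eqref{eq:second} implies the inequality in \eqref{eq:claim}. That inequality is $\cF_\tau$-measurable and has conditional probability at least $3/8$, so it holds almost surely.

\step{Step 3: Stopping is rare.} On $\{\tau=T\}$, add the identities \eqref{eq:shift} for $\pm k$ and use \eqref{eq:small}. On $\{\tau<T\}$, use \eqref{eq:claim} and $v_\tau+v^+_\tau+v^-_\tau\ge c_0$. In both cases,
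\begin{equation}\label{eq:pointwise}
S^+_\tau+S^-_\tau\le M^+_\tau+M^-_\tau-2M_\tau+C_0\theta^2\Gamma+C_1(v_\tau+v^+_\tau+v^-_\tau).
\end{equation}
Let $H^\pm=\frac12\EE\int_0^\tau|D^\pm\pm k|^2dt$. This is the relative entropy of $\PP$ with respect to $\QQ^\pm$ on $\cF_\tau$, and $\EE S^\pm_\tau=H^\pm-\frac12\EE\int_0^\tau|k|^2dt$. Put
\[
Y^\pm=M^\pm_\tau-\bar R+(C_1+1)v^\pm_\tau .
\]
These variables are bounded by a constant. Under $\QQ^\pm$, their first two moments are at most $C\delta$, so $\EE^{\QQ^\pm}e^{2Y^\pm}\le1+C\delta$. By \eqref{eq:DV}, $2\EE Y^\pm\le H^\pm+C\delta$.

Write $\epsilon=\delta+\theta^2\EE\Gamma$. Take expectations in \eqref{eq:pointwise}, using $\EE M_\tau=\bar R$ and $\EE v_\tau=\delta$:
\[
H^++H^-+\EE(v^+_\tau+v^-_\tau)\le\EE Y^++\EE Y^-+C\epsilon\le\tfrac12(H^++H^-)+C\epsilon .
\]
The entropies are finite and can be absorbed on the left. It follows that
\begin{equation}\label{eq:bounds}
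\PP(\tau<T)\le C\epsilon,\qquad\EE\int_0^\tau|D^+|^2dt\le C\epsilon,\qquad\EE(M^+_\tau-M_\tau)\le\EE Y^+\le C\epsilon .
\end{equation}

\step{Step 4: The first-order term.} By \eqref{eq:first},
\[
\theta\,\EE[\Gamma;\tau=T]=\EE\big[M^+_\tau-M_\tau-S^+_\tau+S^*_\tau;\ \tau=T\big].
\]
The terms in $M$ contribute at most $C\epsilon+2\PP(\tau<T)$. The time integrals in $S^+_\tau$ and $S^*_\tau$ are at most $C\epsilon$ in $L^1$. The stochastic integral $I=\int_0^\tau(D^*-D^+)\cdot dW$ is centered, so
\[
\big|\EE[I;\tau=T]\big|=\big|\EE[I;\tau<T]\big|\le\big(\EE I^2\;\PP(\tau<T)\big)^{1/2}\le C\epsilon .
\]
Also $\EE[\Gamma;\tau<T]\le C\epsilon$ by \eqref{eq:bounds}. Hence $\theta\,\EE\Gamma\le C_2(\delta+\theta^2\EE\Gamma)$. The choice $\theta=\min\{1,C_0^{-1/2},(2C_2)^{-1}\}/\sqrt L$ gives $\EE\Gamma\le C\sqrt L\,\delta$.

\step{Step 5: Removing the truncation.} If $\EE\Gamma>1/2$, we are done. Otherwise $\PP(\sigma<T)\le\EE\Gamma\le1/2$. On $\{\sigma=T\}$, \eqref{eq:R2} reads
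\[
\cE(x)=(R-\bar R)-\int_0^\sigma\gamma\cdot dW+\tfrac12\Gamma .
\]
The first two terms are centered. Integrating over $\{\sigma=T\}$ and arguing as for $I$, we get $\frac12\cE(x)\le\sqrt{\delta\,\EE\Gamma}+\frac32\EE\Gamma\le C\sqrt L\,\delta$.
\end{proof}

\subsection{Penalization analysis: reaching an arbitrary flow}

We let the agents respond optimally to a large fine that is not part of their true cost. They almost never incur the fine, so the mismatch is small.

\begin{proof}[Proof of Proposition~\ref{prop:cheat}]
Write $\bar\mu=\mu^{\bar P}$. Constants may depend on $\bar P$ and $\eta$. We construct a control for each frozen flow $\mu$, and then take a fixed point. In Steps 1 and 2, $P^b$ and the best response $P^{*,\mu}$ are taken with $h=0$.

\step{Step 1: A finite exponential tilt.} The drifts of the laws $P^{*,\mu}$ are uniformly bounded. Hence $K_0=\sup_\mu\Ent(\bar P|P^{*,\mu})$ is finite. For the same reason, the laws $Q\in\cA$ with $\Ent(Q|P^{*,\mu})\le K_0$ for some $\mu$ lie in one set $\cA_{K_1}$.

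Each law in the compact set $\{Q\in\cA_{K_1}:\dd(\mu^Q,\bar\mu)\ge\eta/2\}$ differs from $\bar P$ on some test function at some time. By a finite covering, there are $s_1,\dots,s_J\in(0,T)$, functions $\psi_j\in C_c^\infty(\RR^d)$ and $\eta'>0$ such that
\begin{equation}\label{eq:test}
Q\in\cA_{K_1},\quad|\EE^Q\psi|\le\eta'\quad\Longrightarrow\quad\dd(\mu^Q,\bar\mu)<\eta/2,
\end{equation}
where $\psi(\omega)=\big(\psi_j(\omega_{s_j})-\int\psi_j\,d\bar\mu_{s_j}\big)_{j\le J}$. The flows of $\cA_{K_1}$ are equicontinuous, so after decreasing $\eta'$ we may perturb the $s_j$ to make them distinct.

For $\epsilon>0$, let $\vartheta^\mu\in\RR^J$ minimize the strongly convex function
\[
\vartheta\longmapsto\int\log\EE^{*,\mu}_xe^{\vartheta\cdot\psi}\,\mu_0(dx)+\frac\epsilon2|\vartheta|^2 .
\]
The minimizer is continuous in $\mu$. The integral vanishes at $\vartheta=0$ and is at least $-K_0$ by \eqref{eq:DV}. Thus $\epsilon|\vartheta^\mu|^2\le2K_0$. Let $Q^\mu$ be the tilt of $P^{*,\mu}$ by $e^{\vartheta^\mu\cdot\psi}$, normalized separately for each initial position. The first-order condition is $\EE^{Q^\mu}\psi=-\epsilon\vartheta^\mu$. It gives
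\[
|\EE^{Q^\mu}\psi|\le\sqrt{2K_0\epsilon},\qquad\Ent(Q^\mu|P^{*,\mu})\le-\epsilon|\vartheta^\mu|^2+K_0\le K_0 .
\]
Fix $\epsilon$ small. By \eqref{eq:test}, the flow of $Q^\mu$ is within $\eta/2$ of $\bar\mu$ for every $\mu$.

Up to a constant factor, the tilt is $\prod_j\rho^\mu_j(\omega_{s_j})$, where $\rho^\mu_j=c\exp(\vartheta^\mu_j\psi_j)$. Choose $c$ so that $\rho_*\le\rho^\mu_j\le1/2$ for some $\rho_*>0$ and all $j,\mu$. The derivatives of $\rho^\mu_j$ are bounded uniformly in $\mu$. Put $c_*=\rho_*^J/4$.

We now fix the set on which the fixed point will be taken. For any step $h$, if $U\ge0$ and $\EE^b_xe^{-U}\ge c_*$ on the support of $\mu_0$, then $dP^U/dP^b\le C/c_*$. Hence there is $K_2$ such that
\begin{equation}\label{eq:K2}
P\text{ has initial law }\mu_0,\quad\chi^2(P|P^U)\le1\quad\Longrightarrow\quad P\in\cA_{K_2}
\end{equation}
for all such $U$ and all $\mu$ and $h$. Let $\cK=\{\mu^P:P\in\cA_{K_2}\}$. It is convex and compact.

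\step{Step 2: Replacing the tilt by a conditioning.} For an integer $q$, let
\[
G^\mu_j(x)=\cos(\pi\rho^\mu_j(x))-\cos(2\pi qx_1),\qquad E^\mu=\{G^\mu_j(\omega_{s_j})\le0\text{ for all }j\}.
\]
The set $\{G^\mu_j\le0\}=\{\mathrm{dist}(qx_1,\mathbb Z)\le\rho^\mu_j(x)/2\}$ consists of thin stripes with local density $\rho^\mu_j$. So if $q\to\infty$ and $\mu^q\to\mu$, then
\[
\prod_j\mathbf 1\{G^{\mu^q}_j(x^j)\le0\}\longrightarrow\prod_j\rho^\mu_j(x^j)\quad\text{weakly-}*\text{ in }L^\infty((\RR^d)^J).
\]
The times $s_j$ are distinct and positive, so $(\omega_{s_j})_j$ has a density under $P^b_x$. This density is continuous in $x$ in $L^1$: apply Girsanov's theorem to the shift $(x'-x)(1-t/\min_js_j)_+$. Consequently, if $x_q\to x$, then $\liminf P^b_{x_q}(E^{\mu^q})\ge\rho_*^J$. Also $P^{*,\mu^q}_x(\cdot|E^{\mu^q})\to Q^\mu_x$ for each $x$. By compactness, we may fix $q$ so large that, for all $\mu\in\cK$:
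\begin{enumerate}[label=(\roman*)]
\item $P^b_x(E^\mu)\ge2c_*$ on the support of $\mu_0$;
\item the flow of $\int P^{*,\mu}_x(\cdot|E^\mu)\,\mu_0(dx)$ is within $2\eta/3$ of $\bar\mu$.
\end{enumerate}

We also need the edges of the stripes to be nondegenerate. Let $2r_0=1-\cos(\pi\rho_*)$. If $|G^\mu_j(x)|\le r_0$, then $|\cos(2\pi qx_1)|\le1-r_0$. On each interval of $x_1$ where the latter holds, $|\partial_1G^\mu_j|\ge2\pi q\sqrt{r_0}-C\ge1$, provided $q$ was taken large enough. So $\{|G^\mu_j|\le r\}$ meets each unit segment parallel to the first axis in a set of length at most $Cr$, where constants now depend on $q$.

For bounded drift and unit diffusion, the Euler scheme has a density at grid time $s$ bounded by $Cs^{-d/2}e^{-|y-x|^2/(Cs)}$, uniformly in the step \cite{LM}. The bound passes to $h=0$. Therefore, for all small $h\ge0$,
\begin{equation}\label{eq:edge}
P^b_x\big(|G^\mu_j(\omega_{\underline{s_j}})|\le r\big)\le Cr,\qquad r>0 .
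\end{equation}

\step{Step 3: The fine.} For $\ell\in(0,1]$, let $U_j=\log(1+e^{G^\mu_j/\ell})\ge0$. Then
\[
|\nabla U_j|\le C\ell^{-1}\min(U_j,1),\qquad|D^2U_j|\le C\ell^{-2},\qquad(U_j^2+U_j^4)e^{-U_j}\le Ce^{-|G^\mu_j|/(2\ell)} .
\]
Let $\ell,h\to0$ along convergent sequences of $\mu$ and $x$, and realize the uncontrolled states with the same Brownian motion. By \eqref{eq:edge}, $e^{-U}\to\mathbf 1_{E^\mu}$ in probability. By (i), (ii) and compactness, the following holds for small $\ell$, all $h\le\ell^2$ and all $\mu\in\cK$: we have $\EE^b_xe^{-U}\ge c_*$ on the support of $\mu_0$, and the flow of $P^U$ is within $3\eta/4$ of $\bar\mu$.

In particular $dP^U/dP^b\le Ce^{-U}$. Put $\Theta=1+\sum_j|\nabla U_j(\omega_{\underline{s_j}})|$. Using \eqref{eq:edge}, we obtain
\begin{equation}\label{eq:fine}
\EE^U(U^2+U^4)\le C\ell,\qquad\Theta\le C/\ell,\qquad\EE^U\Theta^2\le C/\ell .
\end{equation}

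\step{Step 4: The feedback and its loss.} Take $\ell=A/\sqrt L$, where $A\ge1$ is a large constant and $L$ is large. Define
\[
z(t,x)=\nabla u^U\big(\ut,x+h\,b(\ut,x)\big),\qquad y_0=y^U,
\]
so that $z(\ut,\omega_\ut)=\zeta_\ut(\omega)$. By Lemma~\ref{lem:gibbs}, this control is in $\VV_L$ if $A$ is large enough. Let $P$ be its law, $\cL=dP/dP^U$ and $\chi^2=\chi^2(P|P^U)$. By \eqref{eq:R1} and Girsanov's theorem, the mismatch against $\mu$ is $R=U-\log\cL$. Since $y\log^2y\le(y-1)^2$ and $2\cL U^2\le2U^2+U^4+(\cL-1)^2$,
\begin{equation}\label{eq:loss}
\delta=\EE^U\big[\cL\,(U-\log\cL)^2\big]\le\EE^U(2U^2+U^4)+3\chi^2 .
\end{equation}
If $h=0$, then $\chi^2=0$. We show that $\chi^2\le C\ell$ when $h>0$.

Let $\EE_i$ denote conditional expectation under $P^U$ given $\cF_{ih}$. The process $p_t$ of \eqref{eq:clark} takes a single value $p_i$ on $[ih,(i+1)h)$. Its last value is $\nabla g$, and the chain rule gives
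\[
p_i=(\mathrm{Id}+hDb)^\top p_{i+1}+h\nabla F+\sum_{j:\ \underline{s_j}=(i+1)h}\nabla U_j,
\]
with coefficients evaluated at time $(i+1)h$. With the convention $p_{T/h}=0$, it follows that $\max_i|p_i|+\sum_i|p_i-p_{i+1}|\le C\Theta$. By \eqref{eq:clark}, $\zeta$ is a $P^U$-martingale within each step. Hence
\begin{align*}
\frac1h\,\EE_{i_0}\int_{i_0h}^T|\zeta_t-\zeta_\ut|^2dt
&\le\sum_{i\ge i_0}\EE_{i_0}\big[|\EE_{i+1}p_i|^2-|\EE_ip_i|^2\big]\\
&\le\sum_{i\ge i_0}\EE_{i_0}\big[|\EE_{i+1}p_i|^2-|\EE_{i+1}p_{i+1}|^2\big]\\
&\le C\,\EE_{i_0}\Big[\Theta\max_{i\ge i_0}\EE_i\Theta\Big]\le C\,\EE_{i_0}\Theta^2,
\end{align*}
where the last step is Doob's inequality.

Let $I_t=\int_t^T|\zeta_s-\zeta_{\underline s}|^2ds$. By \eqref{eq:fine}, the bound $|\zeta|\le C/\ell$, and $h\le\ell^2/A^2$,
\[
\EE^UI_0\le Ch/\ell\le C\ell,\qquad\EE^U[I_t|\cF_t]\le Ch/\ell^2\le1/12\quad\text{for all }t,
\]
if $A$ is large enough. Write $I_0^n$ as $n!$ times an integral over ordered times and condition successively (Khasminskii's argument). This gives $\EE^UI_0^n\le n!\,12^{1-n}\EE^UI_0$, and so $\EE^Ue^{6I_0}\le1+12\,\EE^UI_0$.

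Now $\cL=e^{\mathsf M-I_0/2}$, where $\mathsf M$ is the terminal value of a $P^U$-martingale with bracket $I_0$. By the Cauchy--Schwarz inequality,
\[
1+\chi^2=\EE^U\cL^2\le\big(\EE^Ue^{4\mathsf M-8I_0}\big)^{1/2}\big(\EE^Ue^{6I_0}\big)^{1/2}\le1+C\ell .
\]
By \eqref{eq:fine} and \eqref{eq:loss}, $\delta\le C\ell=CA/\sqrt L$.

\step{Step 5: The fixed point.} For large $L$ we have $\chi\le\min(1,\eta/4)$. Then $\dd(\mu^P,\bar\mu)\le\eta$, and $P\in\cA_{K_2}$ by \eqref{eq:K2}. So $\mu\mapsto\mu^P$ maps $\cK$ into itself.

This map is continuous. Indeed, $u^U$ depends continuously on $\mu$ by dominated convergence, the Hessian bound gives the same for $z$, and the feedbacks are bounded and uniformly Lipschitz. Schauder's theorem provides a fixed point. At this point, the loss estimated in Step~4 is the loss against $\mu^P$.
\end{proof}

\subsection{Finite population approximation}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
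Let $m^N_t=\frac1N\sum_j\phi(X^j_t)$. The summands are independent and bounded, so $\EE[|m^N_t-m_t|^4\mid X^1]\le C/N^2$. Taylor's formula in $m$ and (A3) give
\begin{equation}\label{eq:taylor}
R^N=R-\frac1N\sum_{j=2}^N\kappa_h(X^1,X^j)+\mathrm{Rem},\qquad\EE[\mathrm{Rem}^2\mid X^1]\le C/N^2 .
\end{equation}
The variable $R$ is a function of $X^1$. Given $X^1$, the terms of the sum are independent and centered. So $R^N-\mathrm{Rem}$ has second moment $\delta+(N-1)\cS_h/N^2$. Since $\cS_h\le C$, this proves \eqref{eq:N}.

In the second assertion, the kernels $\kappa_{h_n}$ are uniformly bounded and converge uniformly on compact sets of paths to the continuous kernel $\kappa_0$. This gives the convergence of $\cS_{h_n}$. The empirical law of the paths converges to $P$ in probability, since empirical means of bounded functions have variance $O(1/N_n)$. The convergence of $\EE J^0$ follows from (A4).
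\end{proof}

\subsection{Discrete time approximation}

\begin{proof}[Proof of Proposition~\ref{prop:h}(a)]
Let $X$ solve \eqref{eq:state} with $z=\nabla u$, and let $m$ be associated with the equilibrium $P$. By It\^o's formula, $m$ is Lipschitz in $t$. If $\psi$ is Lipschitz in $t$ and has two bounded derivatives in $x$, then
\begin{equation}\label{eq:increment}
[\psi]_t:=\psi(t,X_t)-\psi(\ut,X_\ut)=D\psi(\ut,X_\ut)(W_t-W_\ut)+O_{L^4}(h).
\end{equation}
The integrals of the leading term over different steps are orthogonal. Hence $\int_0^s[\psi]_tdt=O_{L^2}(h)$, and this remains true with a bounded $\cF_\ut$-measurable factor in the integrand.

Apply this to $b-\nabla u$. By Gr\"onwall's lemma, $X_t$ is within $O_{L^2}(h)$ of the equilibrium state. This gives the convergence of the laws, which are tight. It also shows that replacing the flow of $X$ by $\mu^P$ changes $R$ by $O(h)$. It\^o's formula for $u(t,X_t)$ and \eqref{eq:HJB} now give
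\[
R=-\int_0^T[\nabla u]_t\cdot dW_t-\frac12\int_0^T|[\nabla u]_t|^2dt+\int_0^T\big([F]_t+\nabla u(t,X_t)\cdot[b]_t\big)dt+O(h),
\]
where $F$ stands for $F(t,x,m_t)$. All terms are $O_{L^4}(\sqrt h)$, and all but the first are $O_{L^2}(h)$. By \eqref{eq:increment}, the first has second moment $\frac h2\EE\int_0^T|D^2u(\ut,X_\ut)|^2dt+o(h)=h\cD+o(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h}(b)]
By Fatou's lemma, it suffices to show for each $x$ that
\[
\liminf_n\frac{\delta_n(x)}{h_n}\ge\frac12\EE^*_x\int_0^T|D^2u(t,\omega_t)|^2dt .
\]
Fix $X_0=x$. Pass to a subsequence that attains the lower limit, which we may assume to be finite. By Proposition~\ref{prop:cert}, $\cE_n(x)=O(\sqrt{L_n}h_n)\to0$. Hence the law of $X$ converges to $P^*_x$, and $\EE\int|Z|^2dt$ is bounded. Since $\nabla u_n\to\nabla u$ boundedly and locally uniformly in space, we also have
\begin{equation}\label{eq:Zconv}
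\EE\int_0^T|Z_t-\nabla u(\ut,X_\ut)|^2dt\to0 .
\end{equation}
We now drop $n$. An index $i$ refers to time $t_i=ih$, and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, $\Delta X_i=X_{i+1}-X_i$.

\step{Step 1: Decomposition of the loss.} Let $w_i$ be the expected remaining cost under the feedback $z$. Thus $w_{T/h}=g$ and
\begin{equation}\label{eq:w}
w_i(y)=h\big(\tfrac12|z_i|^2+F_i\big)(y)+\EE\,w_{i+1}\big(y+h(b_i-z_i)(y)+\Delta W_i\big).
\end{equation}
These functions are bounded and Lipschitz. Telescoping gives
\[
R=y_0(x)-w_0(x)-\sum_i\Big(w_{i+1}(X_{i+1})-\EE_iw_{i+1}(X_{i+1})-z_i(X_i)\cdot\Delta W_i\Big).
\]
The summands are martingale differences. By Gaussian integration by parts, the projection of the $i$-th one on Hermite polynomials in $\Delta W_i$ of degrees one and two is $e_i\cdot\Delta W_i+\frac12A_i:(\Delta W_i\Delta W_i^\top-h\,\mathrm{Id})$, where
\[
e_i=\EE_i\nabla w_{i+1}(X_{i+1})-z_i(X_i),\qquad A_i=h^{-1}\EE_i\big[\nabla w_{i+1}(X_{i+1})\Delta W_i^\top\big].
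\]
The matrix $A_i$ is symmetric, being the Hessian of a Gaussian average of $w_{i+1}$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\delta(x)\ge\sum_i\EE\Big[h|e_i|^2+\frac{h^2}2|A_i|^2\Big].
\end{equation}

For $i\ge1$, $X_i$ has a density, so we may differentiate \eqref{eq:w} at $y=X_i$:
\[
\nabla w_i=z_i+h\big(\nabla F_i+Db_i^\top z_i\big)+(\mathrm{Id}+hDb_i-hDz_i)^\top e_i .
\]
The last matrix is bounded because $hL\le1$. Put $r_i=\nabla w_i(X_i)-\nabla u(t_i,X_i)$. By \eqref{eq:Zconv} and \eqref{eq:bessel},
\begin{equation}\label{eq:r}
h\sum_{0<i<T/h}\EE|r_i|^2\to0 .
\end{equation}

\step{Step 2: Time reversal.} We claim that for each $t_*>0$,
\begin{equation}\label{eq:fisher}
\frac1h\sum_{t_i\ge t_*}\EE\big|\EE[\Delta W_i\mid X_{i+1}]\big|^2=O(1).
\end{equation}
The entropy of the law of $X$ relative to $\WW_x$ is bounded. On the grid, both laws are Markov chains. Under $\WW_x$, the law of $\omega_{t_i}$ given $\omega_{t_{i+1}}=y$ is Gaussian, with mean $y-h(y-x)/t_{i+1}$ and covariance at most $h\,\mathrm{Id}$. By \eqref{eq:DV}, the entropy relative to such a Gaussian is at least the squared difference of the means divided by $2h$. The chain rule for entropy, applied backward in time, therefore gives
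\[
\sum_{i\ge1}\frac1{2h}\,\EE\Big|\EE[\Delta X_i\mid X_{i+1}]-\frac{h(X_{i+1}-x)}{t_{i+1}}\Big|^2=O(1).
\]
Now $\Delta W_i=\Delta X_i-h(b_i-z_i)(X_i)$, and both $\EE\int|Z|^2dt$ and $\max_i\EE|X_i-x|^2$ are bounded. This proves \eqref{eq:fisher}.

\step{Step 3: The weak limit of $A_i$.} Let $\varphi$ be a smooth matrix field with compact support in $(0,T)\times\RR^d$. Then
\[
h\sum_i\EE[A_i:\varphi(t_i,X_i)]=\sum_i\EE\Big[\big(\nabla u(t_{i+1},X_{i+1})+r_{i+1}\big)\cdot\varphi(t_i,X_i)\Delta W_i\Big].
\]
By Gaussian integration by parts, the terms with $\nabla u$ add up to $h\sum_i\EE[D^2u(t_{i+1},X_{i+1}):\varphi(t_i,X_i)]$. This converges to $\EE^*_x\int_0^TD^2u:\varphi\,dt$.

In the terms with $r_{i+1}$, replace $\varphi(t_i,X_i)$ by $\varphi(t_i,X_{i+1})$. Since $\EE[|\Delta X_i|^2|\Delta W_i|^2]=O(h^2)$, the total error tends to zero by \eqref{eq:r}. Both $r_{i+1}$ and $\varphi(t_i,X_{i+1})$ are functions of $X_{i+1}$, so we may then replace $\Delta W_i$ by $\EE[\Delta W_i|X_{i+1}]$. The resulting sum tends to zero by the Cauchy--Schwarz inequality, \eqref{eq:r} and \eqref{eq:fisher}.

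Finally, insert $\frac12|A_i|^2\ge A_i:\varphi-\frac12|\varphi|^2$ in \eqref{eq:bessel} to obtain
\[
\liminf\frac{\delta(x)}h\ge\EE^*_x\int_0^T\Big(D^2u:\varphi-\tfrac12|\varphi|^2\Big)(t,\omega_t)\,dt .
\]
Letting $\varphi$ approximate $D^2u$ completes the proof.
\end{proof}

\end{document}
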